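# The commutation principle on networks: a classification of the compact linear groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The commutation principle behind the angular analysis of spectral cones concerns a single inner product. We ask when it extends to local maximizers of nonnegative combinations of inner products of arbitrarily many variables, and we answer this question for every compact group of linear isometries of a finite dimensional Euclidean space. The principle extends if and only if the identity component is orbit equivalent to a product of a trivial action and of actions from four explicit families. These include the adjoint actions of all compact simple Lie groups. For constraints on the singular values of $p\times q$ matrices, $2\le p\le q$, the principle fails over the real and complex numbers, and it holds over the quaternions exactly when $q\le p+1$.

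**Mathematical subject classification:** 90C26, 53C35, 52A40.

**Key words:** commutation principle, spectral cones, polar representations, local maxima, synchronization.

## 1 Introduction

Let $V$ be a finite dimensional Euclidean space and let $\Gamma$ be a closed subgroup of its orthogonal group. Two vectors $x,y\in V$ are said to *commute* if

$$\langle Zx,y\rangle=0\quad\text{for all } Z \text{ in the Lie algebra of }\Gamma,$$

that is, if $y$ is normal at $x$ to the orbit $\Gamma x$. For symmetric matrices under orthogonal similarity, this means $xy=yx$. A subset of $V^N$, or a function on $V^N$, is *spectral* if it is invariant under $\Gamma^N$.

**Definition 1.** *A network is a family of weights $w_{ij}\ge0$, $1\le i<j\le N$. Its edges are the pairs with $w_{ij}>0$, and its energy is*

$$E(x_1,\dots,x_N)=\sum_{i<j}w_{ij}\langle x_i,x_j\rangle .$$

*The group $\Gamma$ obeys the network principle if the following holds for every network, every spectral set $\mathcal N\subset V^N$ and every spectral function $\Phi:V^N\to\mathbb R$. At each local maximizer of $E+\Phi$ over $\mathcal N$, the two ends of every edge commute.*

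Since $\Phi$ is constant on products of orbits, it is equivalent to consider only the problems

$$\text{maximize } E \text{ over } O_1\times\dots\times O_N, \tag{1}$$

where the $O_i$ are arbitrary orbits. The property therefore depends only on the orbits of the identity component of $\Gamma$.

For a single edge the conclusion is always true. Iusem and Seeger [6, Lemma 4] proved it for symmetric matrices, and they used it to reduce the maximal angle and the critical angles of a spectral cone to those of a cone of eigenvalue vectors. Their principle was extended to Euclidean Jordan algebras by Ramírez, Seeger and Sossa [15], to normal decomposition systems by Gowda and Jeong [3], and to transformation groups by Gowda and Sossa [4]. In a network, these results show that $x_i$ commutes with the weighted *sum* of its neighbors. That is too weak to reduce the individual angles to eigenvalues, and the stronger conclusion can fail.

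**Example 1.** Take five coplanar lines in $\mathbb R^n$ with consecutive angles $\pi/5$. Place their orthogonal projectors on a cycle with unit weights. For nearby lines the consecutive angles satisfy $\sum\theta_i\ge\pi$, and the energy is $\sum\cos^2\theta_i$. Since $\cos^2$ is concave and decreasing near $\pi/5$, we have a local maximizer of (1). Its neighboring matrices do not commute.

When all the orbits coincide, (1) is the consensus problem of Sarlette and Sepulchre [16]. It has no spurious local maximizers on spheres of dimension at least two, by Markdahl, Thunberg and Gonçalves [13]. McRae and Boumal [14] proved the same for the simply connected real Stiefel manifolds and for some complex ones. Markdahl [12] showed that a nontrivial fundamental group always produces configurations like Example 1.

In this note we determine all the groups that obey the network principle. Two actions are *orbit equivalent* if a linear isometry maps the orbits of one onto those of the other.

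**Definition 2.** *An action is admissible if it is orbit equivalent to a direct product of a trivial action and finitely many of the following actions:*

i) *$SO(m)$ on $\mathbb R^m$, with $m\ge3$;*

ii) *a compact connected simple Lie group on its Lie algebra;*

iii) *$Sp(n)$ on the traceless quaternionic Hermitian matrices of order $n\ge3$, or $F_4$ on the traceless octonionic Hermitian matrices of order three;*

iv) *$Sp(p)\times Sp(q)$ on $\mathbb H^{p\times q}$, with $p\ge2$ and $q\in\{p,p+1\}$.*

Our main result, Theorem 3, says that $\Gamma$ obeys the network principle if and only if the action of its identity component is admissible. The fundamental group does not explain this list. Quaternionic matrices of sizes $2\times3$ and $2\times4$ both have simply connected orbits, yet they fall on opposite sides.

For sufficiency we average second variations over a finite dimensional family of vector fields. This device goes back to Lawson and Simons [9], and on Stiefel manifolds our fields are those of [14]. For necessity we show that, in the irreducible polar cases of rank at least two, the sign of this one average decides the question. We build a large network so rigid that these fields and the rotations are its only soft deformations.

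## 2 Reduction to symmetric spaces

### 2.1 Non-polar groups

The action of a compact connected group is *polar* if some linear subspace meets every orbit and is orthogonal to the orbits at each of its points. For connected groups, these are the actions underlying normal decomposition systems, or Eaton triples; see [8].

**Proposition 1.** *Suppose that $\Gamma$ is connected and not polar. Then there are three orbits such that, for the triangle with unit weights, every global maximizer of* (1) *has a noncommuting edge.*

*Proof.* Let $a$ lie on a principal orbit and let $\nu$ be the normal space to this orbit at $a$. Maximizing $\langle a,\cdot\rangle$ shows that $\nu$ meets every orbit. As the action is not polar, there are $v,w\in\nu$ and $Z$ in the Lie algebra of $\Gamma$ with $\langle Zv,w\rangle\ne0$.

Take the orbits of $a$, $a+\varepsilon v$ and $a+\varepsilon w$, with $\varepsilon>0$ small. A global maximizer minimizes $\sum\|x_i-x_j\|^2$, so its three points are within $O(\varepsilon)$ of each other. We may assume that $x_1=a$. If $x_2$ and $x_3$ commute with $a$, then they lie in $\nu$. By the slice theorem at a principal orbit, a neighborhood of $a$ in $\nu$ meets each orbit at most once. Hence $x_2=a+\varepsilon v$ and $x_3=a+\varepsilon w$. But then $\langle Zx_2,x_3\rangle=\varepsilon^2\langle Zv,w\rangle\neq0$. □

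### 2.2 Polar groups and the averaged second variation

We use the standard structure theory of [5, 7]. Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact real simple Lie algebra, with involution $\sigma$ and inner product $\langle x,y\rangle=-\operatorname{tr}(\operatorname{ad}x\operatorname{ad}\sigma y)$. Let $G$ be the adjoint group and $K$ its connected subgroup with Lie algebra $\mathfrak k$. The group $K$ acts irreducibly on $\mathfrak p$, and $x,y\in\mathfrak p$ commute exactly when $[x,y]=0$.

Dadok's theorem [2, Proposition 6] states that a polar action of a compact connected group is orbit equivalent to a direct product of a trivial action and of such actions $(K,\mathfrak p)$. Problem (1) and the commutation relation both split over the factors, so we study one factor.

Fix a maximal abelian subspace $\mathfrak a\subset\mathfrak p$. Its dimension $r$ is the *rank*. Let $\alpha_1,\dots,\alpha_r$ be the simple restricted roots. The dual basis $\omega_1,\dots,\omega_r$ generates the closed Weyl chamber $\mathfrak a^+$. Each orbit $Kx$ meets $\mathfrak a^+$ in one point $\lambda(x)$, and

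$$\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle ; \tag{2}$$

see [10]. We call $x,y$ *aligned* if equality holds. An aligned pair maximizes the inner product over $Kx\times Ky$, so it commutes.

Let $\mathfrak g_\alpha$ denote the root spaces. We have

$$\mathfrak k=\mathfrak m\oplus\bigoplus_{\alpha>0}\mathfrak k_\alpha,\qquad \mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha,$$

where $\mathfrak m$ is the centralizer of $\mathfrak a$ in $\mathfrak k$. The elements of $\mathfrak p_\alpha$ and $\mathfrak k_\alpha$ are $v=e-\sigma e$ and $\hat v=e+\sigma e$, with $e\in\mathfrak g_\alpha$. For $a\in\mathfrak a$,

$$[a,v]=\alpha(a)\hat v,\quad [a,\hat v]=\alpha(a)v,\quad [\hat v,v]\in\mathfrak a,\quad \langle[\hat v,v],a\rangle=\alpha(a)\|v\|^2. \tag{3}$$

For $x\in\mathfrak p$, the operator $\operatorname{ad}x$ is symmetric and interchanges $\mathfrak k$ and $\mathfrak p$. Let $\mathfrak u(x)$ and $\mathfrak q(x)$ be the sums of its eigenspaces with positive and with nonnegative eigenvalues, respectively. For $a\in\mathfrak a^+$, let $K_a$ be its stabilizer in $K$ and let $P_a$ be the normalizer of $\mathfrak q(a)$ in $G$. If $P$ is the minimal parabolic subgroup determined by $\mathfrak a^+$, then $P_a=K_aP$ and $K\cap P_a=K_a$.

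Let $S_x$ be the restriction to $\mathfrak p$ of the absolute value $|\operatorname{ad}x|$. The classification rests on the function

$$D(x,y)=2\operatorname{tr}(S_xS_y)-\langle x,y\rangle .$$

**Lemma 1.** *For $x,v\in\mathfrak p$, put $x_v(t)=\exp(-tz)x$, where $z=\operatorname{sgn}(\operatorname{ad}x)v\in\mathfrak k$. Then $x_v'(0)=S_xv$. If $v$ runs over an orthonormal basis of $\mathfrak p$, then*

$$\sum_v\frac{d^2}{dt^2}\Big|_{t=0}\langle x_v(t),y_v(t)\rangle=D(x,y).$$

*Proof.* We have $x_v'(0)=[x,z]=S_xv$ and $x_v''(0)=-[z,S_xv]$. It suffices to show that $\sum_vx_v''(0)=-x/2$. This sum does not depend on the basis. We may thus take $x\in\mathfrak a^+$ and a basis adapted to the root decomposition. By (3), the sum lies in $\mathfrak a$, and its inner product with $a\in\mathfrak a$ is

$$-\sum_{\alpha>0}(\dim\mathfrak p_\alpha)\,\alpha(x)\alpha(a)=-\tfrac12\langle x,a\rangle .\qquad\square$$

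Write $X=\operatorname{ad}x$ and $Y=\operatorname{ad}y$. Since $(I-\sigma)/2$ is the projector onto $\mathfrak p$,

$$D(x,y)=T(x,y)-\operatorname{tr}(\sigma|X||Y|),\qquad T(x,y)=\operatorname{tr}(|X||Y|-XY), \tag{4}$$

where the traces are now taken over $\mathfrak g$.

**Lemma 2.** *One has $T(x,y)\ge0$. If $T(x,y)=0$, then $x$ and $y$ are aligned.*

*Proof.* In terms of positive and negative parts,

$$T=2\operatorname{tr}(X_+Y_-)+2\operatorname{tr}(X_-Y_+)\ge0 .$$

Equality forces $X_+Y_-=0$, that is, $\mathfrak u(x)\subset\mathfrak q(y)$.

We may assume that $x=a$ and $y=hb$, with $a,b\in\mathfrak a^+$ and $h\in K$. By the Bruhat decomposition, $h\in PwP$ for some $w\in K$ normalizing $\mathfrak a$. As $P$ normalizes $\mathfrak u(a)$ and $\mathfrak q(b)$, we get $\mathfrak u(a)\subset\mathfrak q(wb)$. So no root is positive at $a$ and negative at $wb$, and these two points lie in a common closed chamber $w_1\mathfrak a^+$. It follows that $w_1\in K_a$ and $w_1^{-1}w\in K_b$. Therefore

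$$h\in K\cap P_aP_b=K\cap K_aP_b=K_aK_b,$$

and $\langle x,y\rangle=\langle a,b\rangle$. □

## 3 Groups that obey the principle

The four families of Definition 2 are the actions $(K,\mathfrak p)$ associated, respectively, with:

i) $\mathfrak{so}(m,1)$;

ii) the complex simple Lie algebras, regarded as real;

iii) $\mathfrak{sl}(n,\mathbb H)$ and $\mathfrak e_{6(-26)}$;

iv) $\mathfrak{sp}(p,q)$.

### 3.1 Rectangular matrices

Let $\mathfrak g=\mathfrak{sp}(p,q)$, for now with arbitrary $p\le q$, so that $\mathfrak p=\mathbb H^{p\times q}$. Up to a positive factor, $K\omega_k$ is the set of partial isometries of rank $k$.

Let $x=UW^*$ and $y=U'W'^*$ have ranks $k$ and $l$, where the four factors have orthonormal columns. With the Frobenius norm, put

$$a=U^*U',\quad b=W^*W',\quad A=\|a\|^2,\quad B=\|b\|^2,\quad f=\operatorname{Re}\operatorname{tr}(xy^*)=\operatorname{Re}\operatorname{tr}(a^*b).$$

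**Lemma 3.** *In this situation $D(x,y)=8\Delta_1+4\Delta_2$, where*

$$\begin{aligned}\Delta_1&=2kl-(k+l)(A+B)+AB+f^2+qA+pB-(p+q)f,\\ \Delta_2&=2(A+B-f)-\|ab^*\|^2-\|a^*b\|^2 .\end{aligned}$$

*For $\mathfrak g=\mathfrak{su}(p,q)$ and $\mathfrak p=\mathbb C^{p\times q}$, one has $D(x,y)=4\Delta_1$ whenever $\operatorname{tr}(xy^*)$ is real.*

*Proof.* On $\mathfrak p$ we have $(\operatorname{ad}x)^2Z=xx^*Z+Zx^*x-2xZ^*x$. Taking $x=\operatorname{diag}(I_k,0)$ and computing by blocks gives $S_x=I-L_x-M_x$, where

$$L_xZ=(I-xx^*)Z(I-x^*x),\qquad M_xZ=xZ^*x .$$

Over $\mathbb H$, the real trace of $Z\mapsto CZC'$ is $4\operatorname{Re}\operatorname{tr}C\cdot\operatorname{Re}\operatorname{tr}C'$, and that of $Z\mapsto CZ^*C'$ is $-2\operatorname{Re}\operatorname{tr}(C^*C')$. Hence

$$\begin{aligned}
&\operatorname{tr}L_x=4(p-k)(q-k), &&\operatorname{tr}M_x=-2k,\\
&\operatorname{tr}L_xL_y=4(p-k-l+A)(q-k-l+B), &&\operatorname{tr}M_xM_y=4f^2,\\
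&\operatorname{tr}L_xM_y=-2(l-A-B+\|ab^*\|^2), &&\operatorname{tr}M_xL_y=-2(k-A-B+\|a^*b\|^2).
\end{aligned}$$

By irreducibility, $\langle x,y\rangle$ is a fixed multiple of $f$. Evaluating $\langle x,x\rangle=2\operatorname{tr}S_x^2$ in rank one gives $\langle x,y\rangle=8(p+q+1)f$. Adding these terms proves the first formula.

Over $\mathbb C$, the real trace of $Z\mapsto CZC'$ is $2\operatorname{Re}(\operatorname{tr}C\operatorname{tr}C')$, antilinear maps have real trace zero, and $\langle x,y\rangle=4(p+q)f$. The same computation gives the second formula. □

### 3.2 Positivity of the averaged second variation

A point of (1) is *second-order stationary* if the gradient of $E$ vanishes there and its Hessian is negative semidefinite.

**Theorem 1.** *For each action in the four families of Definition 2, one has $D\ge0$, and $D$ vanishes only at aligned pairs. Consequently, at every second-order stationary point of* (1), *the two ends of every edge are aligned.*

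*Proof.* At such a point, Lemma 1 gives $\sum w_{ij}D(x_i,x_j)\le0$. So only the first assertion needs proof.

The maps $x\mapsto S_x$ and $\lambda$ are additive and positively homogeneous on each chamber $h\mathfrak a^+$. Thus $D$ and the difference between the two sides of (2) are bilinear on each product of two chambers. We may therefore assume that $x\in K\omega_k$ and $y\in K\omega_l$.

*Family* i). Here $S_x$ is the projector onto $x^\perp$. If $c$ is the cosine of the angle between $x$ and $y$, then $D=2(1-c)(m-2-c)$. This is positive unless $c=1$.

*Family* ii). The operator $|X||Y|$ is complex linear and $\sigma$ is antilinear. Hence the real trace of $\sigma|X||Y|$ is zero. By (4), $D=T$, and Lemma 2 applies.

*Family* iii). The restricted root system has type $A$, so $X$ and $Y$ have only the eigenvalues $0,\pm1$. Thus $|X|=X^2$ and $|Y|=Y^2$. Put $z=[x,y]$ and $Z=\operatorname{ad}z=XY-YX$. Since $\sigma$ anticommutes with $X$ and $Y$, a cyclic shift of a word in $X,Y$ reverses the sign of its trace against $\sigma$. Expanding $Z^2$ gives

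$$\operatorname{tr}(\sigma Z^2)=2\operatorname{tr}(\sigma X^2Y^2).$$

As $\mathfrak k$ is simple, there is a constant $\kappa$ such that $\operatorname{tr}\big((\operatorname{ad}z)^2|_{\mathfrak p}\big)=-\kappa\|z\|^2$ for all $z\in\mathfrak k$. Summing $\|[z,v]\|^2$ over orthonormal bases of $\mathfrak k$ and $\mathfrak p$, in both orders, gives $\kappa\dim\mathfrak k=\frac12\dim\mathfrak p$. Since $\operatorname{tr}Z^2=-\|z\|^2$, formula (4) becomes

$$D=T+\frac12\Big(1-\frac{\dim\mathfrak p}{\dim\mathfrak k}\Big)\|[x,y]\|^2 .$$

The pair $(\dim\mathfrak p,\dim\mathfrak k)$ is $(2n^2-n-1,\,2n^2+n)$ or $(26,52)$. Hence $D\ge T$, and Lemma 2 applies again.

*Family* iv). Use Lemma 3 with $k\le l$, and put

$$\tau=\tfrac14\|a+b\|^2,\qquad \nu=\tfrac14\|a-b\|^2,\qquad s=\tfrac14(A-B).$$

Then $A=\tau+\nu+2s$, $B=\tau+\nu-2s$ and $f=\tau-\nu$, so

$$\Delta_1=2(k-\tau)(l-\tau)-4s^2+2\nu(p+q-k-l+\nu)+2(q-p)s .$$

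The matrices $a,b$ are contractions with $k$ rows. Hence $A,B\le k$, which means $k-\tau\ge\nu+2|s|$. As $q-p\le1$, we obtain

$$\Delta_1\ge(k-\tau)^2-2|s| .$$

Moreover, $\|ab^*\|^2$ and $\|a^*b\|^2$ are at most $\min\{A,B\}$, so

$$\Delta_2\ge\|a-b\|^2+|A-B|\ge4|s| .$$

Therefore $D\ge8(k-\tau)^2$. If $D=0$, then $\tau=k$ and $\nu=0$. This gives $f=k$, which is equality in (2). □

## 4 Groups that violate the principle

In this section the rank $r$ is at least two.

### 4.1 Pairs with negative averaged second variation

**Lemma 4.** *Suppose that $\mathfrak g$ is not one of the algebras of families* ii)–iv). *Then there are $x=\omega_k$ and $u\in K$ such that*

$$D(x,ux)<0,\qquad [x,ux]\ne0,\qquad [x,\,ux+u^{-1}x]=0. \tag{5}$$

*Proof.* By the table of restricted roots [5, Chapter X, Table VI], one of the following three cases occurs.

*Case 1: a simple root $\alpha=\alpha_k$ has multiplicity one.* The spaces $\mathfrak g_{\pm\alpha}$ generate a subalgebra $\mathfrak s\cong\mathfrak{sl}(2,\mathbb R)$. Take $x=\omega_k$, and let $u\in\exp\mathfrak k_\alpha$ rotate the plane $\mathfrak s\cap\mathfrak p$ by an angle $t\in(0,\pi/2)$. Put $y=ux$.

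The sum $\mathfrak u$ of the other positive root spaces is invariant under $u$. So $X$ and $Y$ are both positive semidefinite on $\mathfrak u$ and negative semidefinite on $\sigma\mathfrak u$. Hence $\mathfrak u\oplus\sigma\mathfrak u$ contributes nothing to either trace in (4). Both operators vanish on the orthogonal complement of $\mathfrak s\oplus\mathfrak u\oplus\sigma\mathfrak u$. Computing in $\mathfrak s$ gives

$$D(x,y)=2\cos^2t-2\cos t<0 .$$

Finally, $[x,y]\neq0$ and $ux+u^{-1}x\in\mathfrak a$.

*Case 2: $\mathfrak g=\mathfrak{su}(p,q)$ with $q\ge p+1$, or $\mathfrak g=\mathfrak{sp}(p,q)$ with $q\ge p+2$, where $p\ge2$.* Let $x=\omega_1$ be the matrix unit $E_{11}$, and let $u$ rotate the first two rows by an angle $t$. Lemma 3, with $a=c=\cos t$ and $b=1$, gives respectively

$$D(x,ux)=4(1-c)(p-qc),\qquad D(x,ux)=8(1-c)(p+1-qc).$$

These are negative for small $t>0$. Also $[x,ux]\ne0$ and $ux+u^{-1}x=2cx$.

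*Case 3: $\mathfrak g=\mathfrak{so}^*(4m+2)$ with $m\ge2$, or $\mathfrak g=\mathfrak e_{6(-14)}$.* The root system has type $BC_r$, and the center of $\mathfrak k$ induces a complex structure $J$ on $\mathfrak p$. Take $x=\omega_r$, a maximal tripotent. By the Peirce decomposition [11], $S_x$ has eigenvalues $0,1,2$. The map $J$ preserves the eigenspace of $1$ and interchanges the other two. The multiplicities $(d_1,d_2)$ of $1$ and $2$ are $(4m,\,m(2m-1))$ and $(16,8)$, respectively.

For $u=e^{tJ}$ and $c=\cos t$, we get $\operatorname{tr}(S_xS_{ux})=d_1+4d_2c^2$ and $\langle x,ux\rangle=2c(d_1+4d_2)$. Hence

$$D(x,ux)=2(1-c)(d_1-4d_2c).$$

Since $4d_2>d_1$, this is negative for small $t>0$. Again $[x,ux]\ne0$ and $ux+u^{-1}x=2cx$. □

### 4.2 Rigidity of the flag manifold

Let $F$ be the $K$-orbit of $o=(\omega_1,\dots,\omega_r)$ in $\mathfrak p^r$, and let $F_k=K\omega_k$. We identify $F$ with $G/P$ and $F_k$ with $G/P_{\omega_k}$. The coordinate projections $\pi_k:F\to F_k$ are then $G$-equivariant.

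An element $z+v\in\mathfrak k\oplus\mathfrak p$ induces on $F_k$ the vector field

$$s\mapsto[z,s]+S_sv. \tag{6}$$

Indeed, by equivariance it suffices to take $s=\omega_k$. There $\mathfrak a$ and the positive root spaces act trivially. So $v\in\mathfrak p_\alpha$ acts as $-\hat v$ does, and (3) applies.

A smooth vector field on $F$ is *projectable* if it descends along every $\pi_k$. The next lemma is a form of the known rigidity of multicontact fields [1, 17]. We include a short proof.

**Lemma 5.** *In a finite dimensional $G$-invariant space of projectable fields, every field is induced by an element of $\mathfrak g$.*

*Proof.* By complete reducibility, we may assume that the space is irreducible. It is then enough to find in it one nonzero field induced by $\mathfrak g$.

Let $\mathfrak n^-$ be the sum of the negative root spaces. The unipotent group $N^-=\exp\mathfrak n^-$ fixes a nonzero field $\eta$ of our space. On the open dense orbit $N^-o\cong N^-$, this field is left invariant. It is thus given by some $v=\sum_{\gamma>0}v_\gamma$, with $v_\gamma\in\mathfrak g_{-\gamma}$.

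On this orbit, the kernel of $d\pi_k$ is the left invariant distribution spanned by the $\mathfrak g_{-\gamma}$ with $\gamma(\omega_k)=0$. Bracketing with a projectable field preserves this distribution. Intersecting over all $k\ne j$, we get

$$[v,\mathfrak g_{-\alpha_j}]\subset\mathfrak g_{-\alpha_j}\oplus\mathfrak g_{-2\alpha_j}.$$

Hence $[v_\gamma,\mathfrak g_{-\alpha_j}]=0$ whenever $\gamma\ne\alpha_j$.

The root system is irreducible of rank at least two, so each $\alpha_j$ has a neighbor $\alpha_i$ with $\langle\alpha_i,\alpha_j\rangle<0$. If $v_{\alpha_j}\neq0$, the representation theory of $\mathfrak{sl}_2$ shows that $\operatorname{ad}v_{\alpha_j}$ is injective on $\mathfrak g_{-\alpha_i}$. This contradicts what was just proved. Thus all $v_{\alpha_j}$ vanish.

It follows that $v$ commutes with all the $\mathfrak g_{-\alpha_j}$, which generate $\mathfrak n^-$. So $v$ is central in $\mathfrak n^-$, and its left and right invariant fields coincide. Therefore $\eta$ is the field induced by $v$. □

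### 4.3 Construction of a finite network

**Theorem 2.** *If $r\ge2$ and there are $x=\omega_k$ and $u\in K$ satisfying* (5), *then some problem* (1) *has a local maximizer with a noncommuting edge.*

*Proof.* We first construct a network with a continuum of vertices and then discretize it. The proof has five steps.

*Step 1: We define two energies.* Let $\Omega=F_1\cup\dots\cup F_r$, with the invariant probability measure on each piece, and let $\mathcal H=L^2(\Omega;\mathfrak p)$. A *configuration* is a measurable map $\varphi$ with $\varphi(F_j)\subset F_j$ for all $j$. One example is $\iota(s)=s$. Using normalized Haar measure, put

$$E_0(\varphi)=\sum_{j<l}\int_K\langle\varphi(h\omega_j),\varphi(h\omega_l)\rangle\,dh,\qquad E_1(\varphi)=\int_K\langle\varphi(hx),\varphi(hux)\rangle\,dh .$$

Then $E_i(\varphi)=\frac12\langle R_i\varphi,\varphi\rangle$ for bounded self-adjoint operators $R_i$. With $K_j=K_{\omega_j}$, they are given by

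$$\begin{aligned}(R_0\varphi)(h\omega_j)&=\sum_{l\ne j}\int_{K_j}\varphi(hg\omega_l)\,dg,\\ (R_1\varphi)(hx)&=\int_{K_k}\big(\varphi(hgux)+\varphi(hgu^{-1}x)\big)\,dg,\end{aligned}$$

and $R_1\varphi=0$ outside $F_k$.

If $y$ commutes with $\omega_j$, then its average $\bar y$ over $K_j$ is a multiple of $\omega_j$. Indeed, $\bar y$ commutes with $\omega_j$, so it is $K_j$-conjugate to a point of $\mathfrak a$. Being fixed by $K_j$, it lies in $\mathfrak a$ and is fixed by all the simple reflections other than the $j$-th.

By this observation and the last condition in (5), we have $R_i\iota=C_i\iota$, where $C_i$ is multiplication by a constant on each $F_j$. For $C_0$ the constants are $\sum_{l\ne j}\langle\omega_j,\omega_l\rangle/\|\omega_j\|^2$. They are positive because the root system is irreducible.

Put $Q_i(\psi)=\langle(C_i-R_i)\psi,\psi\rangle$. If $\varphi=\iota+\psi$ is a configuration, then $\langle s,\psi(s)\rangle=-\frac12\|\psi(s)\|^2$. This gives the exact identity

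$$E_i(\iota)-E_i(\varphi)=\tfrac12Q_i(\psi). \tag{7}$$

*Step 2: We prove that $R_0$ is compact.* Let $\Pi_j$ be the orthogonal projector in $L^2(K)$ that averages on the right over the identity component $K_j^0$. It suffices to show that $\Pi_j\Pi_l$ is compact for $j\neq l$.

The Lie algebras of $K_j$ and $K_l$ together contain $\mathfrak m$ and all the $\mathfrak k_{\alpha_i}$, and these generate $\mathfrak k$. So $K_j^0$ and $K_l^0$ generate $K$. By the theorems of Baire and Sard, the product map $(K_j^0\times K_l^0)^m\to K$ has a regular point for some $m$. This map is analytic on a connected manifold, so it is regular almost everywhere.

Thus $(\Pi_j\Pi_l)^m$ is convolution with an integrable function, and hence compact. The self-adjoint operator $\Pi_l\Pi_j\Pi_l$ then has a compact power, so it is compact. Therefore $\Pi_j\Pi_l$ is compact.

*Step 3: We examine the Hessian.* Let $\mathcal T\subset\mathcal H$ be the closed subspace of fields tangent to $\Omega$. For $\xi\in\mathcal T$, write

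$$\xi(h\omega_j)=h[z_j,\omega_j],\qquad z_j=z_j(h)\in\bigoplus_{\alpha(\omega_j)>0}\mathfrak k_\alpha .$$

For bounded $\xi$, apply (7) to the configurations $h\omega_j\mapsto h\exp(tz_j)\omega_j$ and expand to second order. By (3),

$$Q_0(\xi)=\int_K\sum_{j<l}\sum_{\alpha>0}\alpha(\omega_j)\alpha(\omega_l)\,\|z_{j,\alpha}-z_{l,\alpha}\|^2\,dh, \tag{8}$$

where $z_{j,\alpha}$ is the component of $z_j$ in $\mathfrak k_\alpha$. The formula extends to $\mathcal T$ by density.

So $Q_0\ge0$ on $\mathcal T$. By Step 2, its kernel $\mathcal Z\subset\mathcal T$ is finite dimensional, and $Q_0$ is coercive on the orthogonal complement of $\mathcal Z$ in $\mathcal T$. The space $\mathcal Z$ is invariant under the natural action $(h\cdot\xi)(s)=h\xi(h^{-1}s)$. Being finite dimensional, it consists of smooth fields.

By (8), $\xi\in\mathcal Z$ exactly when, for each $h$, there is a single $z\in\mathfrak k$ with $\xi(h\omega_j)=h[z,\omega_j]$ for all $j$. Thus $\mathcal Z$ is identified with the space of all projectable fields on $F$, which is $G$-invariant. Lemma 5 and (6) give

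$$\mathcal Z=\{\xi_z+\xi_v: z\in\mathfrak k,\ v\in\mathfrak p\},\qquad \xi_z(s)=[z,s],\quad \xi_v(s)=S_sv .$$

The operators $C_i-R_i$ annihilate $\iota$ and commute with constant linear maps of $\mathfrak p$. So they annihilate each $\xi_z$, and $Q_1(\xi_z+\xi_v)=Q_1(\xi_v)$. The form $v\mapsto Q_1(\xi_v)$ is $K$-invariant. By (7) and Lemma 1, its trace is $-D(x,ux)$. Irreducibility now yields

$$Q_1(\xi_z+\xi_v)=-\frac{D(x,ux)}{\dim\mathfrak p}\,\|v\|^2 .$$

Let $\mathcal T'$ be the orthogonal complement in $\mathcal T$ of the fields $\xi_z$. We have shown that $Q_1$ is positive definite on $\mathcal Z\cap\mathcal T'$. Decompose $\xi\in\mathcal T'$ as $\xi'+\xi''$, with $\xi'\in\mathcal Z$ and $\xi''\perp\mathcal Z$. For suitable constants $c,C>0$,

$$Q_0(\xi)\ge c\|\xi''\|^2,\qquad Q_1(\xi)\ge c\|\xi'\|^2-C\|\xi''\|^2 .$$

Hence we can fix $\varepsilon>0$ so small that $Q=Q_0+\varepsilon Q_1$ is positive definite on $\mathcal T'$. We may also require that $\Lambda=C_0+\varepsilon(C_1-R_1)\ge bI$ on $\mathcal H$, for some $b>0$. Put $E=E_0+\varepsilon E_1$.

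*Step 4: We obtain an energy barrier.* Let $d(\varphi)=\min_{h\in K}\|h\varphi-\iota\|$, where $h\varphi$ means $s\mapsto h\varphi(s)$. We claim that there are $\delta_0,c_0>0$ such that every configuration with $d(\varphi)\le\delta_0$ satisfies

$$E(\varphi)\le E(\iota)-c_0\,d(\varphi)^2 . \tag{9}$$

Suppose not, and note that $E(h\varphi)=E(\varphi)$. By (7), there are configurations $\iota+\psi_n$ with

$$0<\|\psi_n\|=d(\iota+\psi_n)\to0,\qquad \limsup Q(\psi_n)/\|\psi_n\|^2\le0 .$$

Minimality of the distance gives $\psi_n\perp\xi_z$ for all $z\in\mathfrak k$. Pass to a subsequence along which $\eta_n=\psi_n/\|\psi_n\|$ converges weakly to some $\xi$.

The orbits are compact smooth manifolds, so the normal component of $\psi_n(s)$ is $O(\|\psi_n(s)\|^2)$, uniformly in $s$. Thus the normal component of $\eta_n$ tends to zero in $L^1$, and $\xi\in\mathcal T'$. Since $Q(\psi)=\langle(\Lambda-R_0)\psi,\psi\rangle$ and $R_0$ is compact,

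$$\langle R_0\xi,\xi\rangle\ge\limsup\langle\Lambda\eta_n,\eta_n\rangle\ge\max\{b,\langle\Lambda\xi,\xi\rangle\}.$$

So $\xi\ne0$ and $Q(\xi)\le0$, contrary to Step 3. This proves (9).

*Step 5: We discretize.* Since $[x,ux]\ne0$, there is $\delta\in(0,\delta_0]$ such that

$$d(\varphi)\le\delta\quad\Longrightarrow\quad\int_K\big\|[\varphi(hx),\varphi(hux)]\big\|\,dh>0. \tag{10}$$

Partition each $F_j$ into finitely many Borel cells. The configurations that are constant on cells form a finite product of orbits. On this product, $E$ is a constant plus the energy of a network whose vertices are the cells.

If the cells have small enough diameter, one such configuration satisfies $d<\delta$ and $E>E(\iota)-c_0\delta^2$. Maximize $E$ over the compact set of cellwise constant configurations with $d\le\delta$. By (9), a maximizer has $d<\delta$. It is therefore a local maximizer of the finite problem. By (10), it takes noncommuting values on two cells that are joined with positive weight. □

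## 5 Classification and angular analysis

### 5.1 The classification

**Theorem 3.** *Let $\Gamma$ be a closed subgroup of the orthogonal group of a finite dimensional Euclidean space, and let $\Gamma_0$ be its identity component. The following statements are equivalent:*

(a) *$\Gamma$ obeys the network principle.*

(b) *For every network and all $\Gamma_0$-orbits $O_i$, each second-order stationary point of* (1) *maximizes every edge term $\langle x_i,x_j\rangle$ separately over $O_i\times O_j$.*

(c) *The action of $\Gamma_0$ is admissible.*

*If $\Gamma_0$ is polar, these statements are also equivalent to:*

(d) *For every network and all $\Gamma_0$-orbits $O_i$, each local maximizer of* (1) *is global.*

*Proof.* Theorem 1, applied to each factor, shows that (c) implies (b). A pair maximizing the inner product over two orbits commutes, so (b) implies (a).

Assume (a). By Proposition 1, $\Gamma_0$ is polar. Each factor in Dadok's decomposition obeys the principle, as one sees by taking orbits inside that factor.

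The orbits of a factor of rank one are the spheres of some $\mathbb R^m$, $m\ge2$. The case $m=2$ is excluded by the regular pentagon on a cycle with unit weights. This is a local maximizer because the cosine is concave near $2\pi/5$, and its neighboring vertices do not commute. A factor of rank at least two belongs to families ii)–iv), by Lemma 4 and Theorem 2. This proves (c).

Finally, (b) implies (d). In the polar case, (2) shows that global maximizers are aligned along all edges, so (d) implies (a). □

**Corollary 1.** *For the classical matrix actions one has:*

(a) *The network principle holds for real skew-symmetric matrices and for complex or quaternionic Hermitian matrices, under orthogonal or unitary similarity. It fails for real symmetric matrices of order at least two.*

(b) *Let $\mathbb F\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $2\le p\le q$. For the two-sided unitary action on $\mathbb F^{p\times q}$, the principle holds if and only if $\mathbb F=\mathbb H$ and $q\le p+1$.*

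*Proof.* Up to trivial factors, the positive cases are products of actions from Definition 2. Real symmetric matrices, real rectangular matrices and complex square matrices have a simple root of multiplicity one. They are covered by Case 1 of Lemma 4, or by the pentagon for factors of rank one. The remaining actions are those of Case 2. □

**Remark 1.** In Cases 2 and 3 of Lemma 4, the Bruhat decomposition of an orbit has no cell of dimension one. All orbits are therefore simply connected, and the failure is not caused by a noncontractible loop as in Example 1. Our proof gives no bound on the number of vertices of the network.

### 5.2 Networks of spectral cones

The reduction of angles to eigenvalues in [6] has the following counterpart for many variables.

**Corollary 2.** *Let $\Gamma$ be connected and admissible, and let $\Sigma$ be a subspace meeting all its orbits orthogonally. Consider a bipartite network and $\Gamma$-invariant cones $\mathcal M_1,\dots,\mathcal M_N$. Let $(x_i)$ be a local minimizer of*

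$$\sum_{i<j}w_{ij}\cos\theta(x_i,x_j)$$

*over unit vectors $x_i\in\mathcal M_i$, where $\theta$ denotes the angle. Then, on each edge, $\theta(x_i,x_j)$ is the largest angle between $\Gamma x_i$ and $\Gamma x_j$. Moreover, there are $a_i\in\Sigma\cap\Gamma x_i$ with $\theta(a_i,a_j)=\theta(x_i,x_j)$ on all edges simultaneously.*

*Proof.* Change the signs of the variables on one side of the bipartition, and apply Theorem 3(b). This gives the first claim. The subspace $\Sigma$ plays the role of $\mathfrak a$, with the fixed vectors adjoined. Take $a_i=\lambda(x_i)$ on one side and $a_j=-\lambda(-x_j)$ on the other. □

**Corollary 3.** *Let $O$ be any orbit of a connected admissible group, and consider a connected network. For almost every initial point in $O^N$, the gradient ascent flow of $E$ converges to a point with $x_1=\dots=x_N$.*

*Proof.* By Theorem 3(b), the Hessian has a positive eigenvalue at every other critical point. The trajectories converge by Łojasiewicz's theorem, and those converging to such saddle points form a null set; see [14, Section 1.2]. □

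**Remark 2.** For two variables, the commutation in [6] also holds at Nash equilibria. This does not carry over to networks, even for admissible groups. Regard the five projectors of Example 1 as complex Hermitian matrices. Each one projects onto the leading eigenvector of the sum of its neighbors, so no variable can increase the energy alone. By Theorem 3, arbitrarily small joint perturbations do increase it.
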